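# Temporal Minimal-World Query Answering without Rewriting: A Short Proof and a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal-world semantics interprets negation in ontology-mediated queries by evaluating them in one distinguished model. Borgwardt, Forkel, and Kovtunova developed it for $\mathcal{ELH}_\bot$ and a temporal extension of this logic, and analysed it through a chain of query rewritings. Their main theorem states that answering rooted metric temporal conjunctive queries with guarded negation is ExpSpace-complete, and P-complete in data complexity.

We give a short, direct proof of the ExpSpace upper bound and of the data complexity result in the same setting: consistent knowledge bases, TBoxes in normal form, and numbers in binary. The remaining claim, ExpSpace-hardness, is false. Our proof places the problem in $\Theta_2^p$, that is, polynomial time with one round of parallel NP queries, and we show that it is complete for this class. Their atemporal complexity theorem, for rooted and non-rooted queries, follows along the way.

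## 1 Introduction

In *ontology-mediated query answering*, an ontology supplies facts and objects that a dataset leaves implicit. This makes it hard to ask for the absence of a fact, since the usual semantics keeps every possibility open that has not been excluded. Such questions are common in medicine. A clinical trial may look for patients who have been treated for three months and have no record of a certain complication, while the health records mention only a few dates, far apart.

Borgwardt, Forkel, and Kovtunova (2022), cited below as BFK, address this with *minimal-world semantics*. A query is evaluated in a canonical model that contains no redundant anonymous objects. They state two complexity theorems for consistent knowledge bases:

1. Answering conjunctive queries with guarded negation (NCQs) in $\mathcal{ELH}_\bot$ is NP-complete, and P-complete in data complexity.
2. Answering rooted metric temporal NCQs (MTNCQs) in a temporal extension of $\mathcal{ELH}_\bot$ is ExpSpace-complete, and P-complete in data complexity.

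Their proofs use a seven-step rewriting rule with nested filters, a bound on the nesting depth, and a translation into three-sorted first-order logic with bit arithmetic. They also import a finite representation of the entailed assertions from earlier work.

**The second theorem, which is their main result, cannot be proved as stated.** Its ExpSpace lower bound is taken from the *satisfiability* problem of metric temporal logic, which ranges over all timelines. Minimal-world semantics evaluates a formula on a single timeline, and this is much easier. We prove every other claim of the two theorems, and we replace ExpSpace-completeness by $\Theta_2^p$-completeness. The refutation needs no complexity-theoretic assumption.

In the first part of the paper, we name the elements of the canonical model by words. A satisfied NCQ always has a match consisting of short words, which can be guessed and checked. This gives the first theorem (Theorem 5).

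In the second part, we add time. The $m$ time stamps of the data cut $\mathbb Z$ into at most $2m+1$ *cells*, and the canonical model is constant on each cell. The truth set of an NCQ is therefore a short list of intervals. Each binary query operator at most adds up the lengths of two such lists, so the whole query can be evaluated bottom-up (Theorem 13).

No lemma of BFK or of its conference versions is used. The only result on description logics that we need is polynomial-time reasoning in atemporal $\mathcal{ELH}_\bot$. Our proof produces no first-order rewriting, and we make no claim about the separate rewritability results of BFK.

## 2 Preliminaries

We follow the definitions of BFK. All knowledge bases are assumed to be consistent, and all numbers are written in binary.

**The Description Logic $\mathcal{ELH}_\bot$.** We use concept names $A,B,C,D$, role names $r,s$, and an infinite set $\mathsf{N_I}$ of individual names. We count $\top$ and $\bot$ as concept names with their usual meaning. A *TBox* $\mathcal T$ is a finite set of inclusions in the normal form

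$$A_1\sqcap\dots\sqcap A_n\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad \exists r.A\sqsubseteq B,\qquad r\sqsubseteq s.$$

An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$, and a *knowledge base* (KB) is a union $\mathcal K=\mathcal T\cup\mathcal A$. The semantics is the standard one, with every individual name denoting itself. We write $\sqsubseteq_{\mathcal T}$ for inclusions entailed by $\mathcal T$. Entailment of inclusions and assertions is decidable in polynomial time (Baader et al. 2005).

**The Temporal Description Logic $\mathcal{TELH}_\bot^-$.** This is our short name for the logic $\mathcal{TELH}_\bot^{\Diamond c,\mathsf{lhs},-}$ of BFK. Its *diamonds* are maps on subsets of $\mathbb Z$. They send $\emptyset$ to $\emptyset$, and act on nonempty $M$ by

$$\Diamond^{\pm}M=\mathbb Z,\qquad \Diamond^{+}M=(-\infty,\sup M],\qquad \Diamond^{-}M=[\inf M,\infty),\qquad \Diamond^{c}M=[\inf M,\sup M],$$

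$$\Diamond^c_nM=\{i\mid j\le i\le k\text{ and }k-j<n\text{ for some }j,k\in M\}\qquad(n\ge1).$$

All intervals are intervals of integers. A *gap* of $M$ is a maximal interval of $\mathbb Z\setminus M$. Every diamond $\Diamond$ is monotone, and inspection of the five cases shows:

$$\Diamond M\text{ is the union of }M\text{ and some of its gaps.}\tag{1}$$

The endpoints of a gap determine whether it is filled.

A temporal TBox may also contain inclusions $\Diamond A\sqsubseteq B$. A temporal ABox consists of assertions $A(a,i)$ and $r(a,b,i)$ with $i\in\mathbb Z$, and $\mathrm{tem}(\mathcal A)$ is the set of its time stamps. A temporal interpretation is a sequence $(\mathcal I_i)_{i\in\mathbb Z}$ of interpretations with a common domain. An element $d$ belongs to $\Diamond A$ at time $i$ if $i\in\Diamond\{j\mid d\in A^{\mathcal I_j}\}$. In a model, inclusions hold at all times, and assertions hold at their time stamps.

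**Conjunctive Query Answering.** An *NCQ* is an existentially quantified conjunction of atoms $A(t)$, $r(t,t')$ and negated atoms. Its terms are variables or individual names, and its free variables are the *answer variables*. Negation is *guarded*: the terms of each negated atom occur together in a positive atom. An NCQ is *rooted* if role atoms connect each variable to an answer variable or an individual name. A *match* is a satisfying assignment.

The decision problem asks whether a given tuple is an answer. For *data complexity*, the TBox and the query are fixed. For *combined complexity*, they are part of the input. The class $\Theta_2^p$ consists of the problems decidable in polynomial time with one round of parallel queries to an NP oracle (see Buss and Hay 1991). It is contained in PSpace.

## 3 Minimal-World Semantics for NCQs

We describe the minimal canonical model in a form that also serves the temporal case. A *base* is an interpretation with domain $\mathsf{N_I}$ in which all names outside a finite set have no role edges and belong to the same concept names. It is given by *listing* the facts about this finite set and about one *spare* name, which stands for all the others. We can always add further names to the list.

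Fix an atemporal TBox $\mathcal T$. Order existential restrictions by putting $\exists r.B$ below $\exists s.C$ if $r\sqsubseteq_{\mathcal T}s$ and $B\sqsubseteq_{\mathcal T}C$. Let $\min V$ be the set of minimal members of $V$, with one fixed representative for equivalent members.

**Definition 1 (Forest).** Let $\mathcal N$ be a base. For $a\in\mathsf{N_I}$ and a concept name $B$, put

$$\begin{aligned}
W(a)&=\min\{\exists r.C\mid a\notin(\exists r.C)^{\mathcal N},\text{ and }A\sqsubseteq_{\mathcal T}\exists r.C\text{ for some }A\text{ with }a\in A^{\mathcal N}\},\\
W(B)&=\min\{\exists r.C\mid B\sqsubseteq_{\mathcal T}\exists r.C\},
\end{aligned}$$

where $r$ and $C$ range over the names in $\mathcal T$, including $\top$. The domain of the *forest* $\mathcal F(\mathcal N)$ consists of the words

$$w=a\,(r_1,B_1)\cdots(r_k,B_k),\qquad k\ge0,$$

with $\exists r_1.B_1\in W(a)$ and $\exists r_{j+1}.B_{j+1}\in W(B_j)$ for $1\le j<k$. We call $k$ the *depth* of $w$. On $\mathsf{N_I}$, the forest agrees with $\mathcal N$. A word $w$ of depth $k\ge1$ belongs to $A$ iff $B_k\sqsubseteq_{\mathcal T}A$. Its *parent*, obtained by deleting the last letter, has an $s$-edge to $w$ iff $r_k\sqsubseteq_{\mathcal T}s$. There are no other edges.

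The assertions entailed by an atemporal KB $\mathcal K$ form a base $\mathcal N_{\mathcal K}$, since names outside $\mathcal K$ are interchangeable and occur in no entailed role assertion. This base can be computed in polynomial time.

**Definition 2 (Minimal-World Semantics).** The *minimal canonical model* of $\mathcal K$ is $\mathcal F(\mathcal N_{\mathcal K})$. The *minimal-world answers* to an NCQ are the tuples of individual names of $\mathcal K$ that satisfy it in this model.

This is the model of BFK's Definition 4, with each element named by its history. Their construction visits every element once and gives it one child for each minimal restriction that is required and not yet satisfied. For a name $a$, these restrictions form $W(a)$. An element created for $\exists r.B$ has no successors before it is visited, so for it they form $W(B)$.

**Example 3.** Take the assertions $\mathrm{Diabetic}(p)$, $\mathrm{Ill}(p)$ and the inclusions

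$$\mathrm{Diabetic}\sqsubseteq\exists\mathrm{diag}.\mathrm{Diabetes},\qquad \mathrm{Ill}\sqsubseteq\exists\mathrm{diag}.\mathrm{Disease},\qquad \mathrm{Diabetes}\sqsubseteq\mathrm{Disease}.$$

The only child of $p$ is $p\,(\mathrm{diag},\mathrm{Diabetes})$. Hence $p$ is not an answer to $\exists y.\,\mathrm{diag}(x,y)\wedge\neg\mathrm{Diabetes}(y)$. ∎

## 4 A Bounded-Depth Evaluation for NCQs

A forest may be infinite, but the subtree at an anonymous word depends only on the last concept name of that word. This lets us move matches close to the roots.

**Lemma 4.** *Given $\mathcal T$, a base $\mathcal N$, and an NCQ $\psi$ without answer variables, deciding $\mathcal F(\mathcal N)\models\psi$ is in NP. It is in P if $\mathcal T$ and the number of terms of $\psi$ are fixed.*

*Proof.* Let $\psi$ have $n$ terms, and let $\mathcal T$ have $c$ concept names, including $\top$. Add the individual names of $\psi$ to the list. We show that any match can be changed into one whose words have depth less than $n+c$ and begin with listed names.

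Group the terms into the connected components formed by the positive role atoms. By guardedness, each atom concerns only one component, so we can treat the components separately. The image of a component is connected and has at most $n$ elements. If it contains an individual name, all its words have depth less than $n$, because an edge changes the depth by at most one.

Otherwise, the image has a topmost word $u=a\,(r_1,B_1)\cdots(r_k,B_k)$, and all its words have the form $uv$ with $|v|<n$. Suppose that $B_j=B_l$ for some $j<l$. Deleting the letters in positions $j+1,\dots,l$ gives a word $u'$ of the forest with the same last concept name as $u$. The map $uv\mapsto u'v$ is an isomorphism between the subtrees at $u$ and $u'$, so it preserves both positive and negated atoms. Repeating this step, we reach $k\le c$.

Finally, if a word of the image begins with an unlisted name, the whole image lies in the tree of that name. We move it to the isomorphic tree of the spare name.

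To decide the problem, guess one such word for each variable. Membership in the forest and all atoms can be checked in polynomial time from Definition 1. If $\mathcal T$ and $n$ are fixed, there are only polynomially many guesses. ∎

**Theorem 5.** *Over consistent $\mathcal{ELH}_\bot$ KBs in normal form, minimal-world answering of NCQs, rooted or not, is NP-complete in combined complexity and P-complete in data complexity.*

*Proof.* For the upper bounds, substitute the given tuple into the query and apply Lemma 4 to $\mathcal N_{\mathcal K}$.

For NP-hardness, take the empty TBox and the ABox $\mathcal A_3$ consisting of $r(a,j)$ and $e(j,k)$ for all distinct $j,k\in\{1,2,3\}$. For a nonempty graph $G$, define the rooted query

$$\psi_G(x)=\exists\mathbf y.\bigwedge_{v\in V(G)}r(x,y_v)\wedge\bigwedge_{uv\in E(G)}e(y_u,y_v).$$

Then $a$ is an answer iff $G$ is 3-colourable, which is NP-complete to decide (Garey et al. 1976).

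For P-hardness, we use the P-complete value problem for monotone circuits with fan-in two (Goldschlager 1977). Assert $\mathrm{True}(g)$ for each true input $g$. For a gate $g$ with inputs $h,h'$, assert $o(g,h),o(g,h')$ if it is an or-gate, and $l(g,h),r(g,h')$ if it is an and-gate. Fix the TBox

$$\exists o.\mathrm{True}\sqsubseteq\mathrm{True},\qquad\exists l.\mathrm{True}\sqsubseteq L,\qquad\exists r.\mathrm{True}\sqsubseteq R,\qquad L\sqcap R\sqsubseteq\mathrm{True}.$$

A gate is an answer to the rooted query $\mathrm{True}(x)$ iff it evaluates to true. ∎

## 5 Temporal Minimal-World Semantics

From now on, $\mathcal K=\mathcal T\cup\mathcal A$ is a consistent $\mathcal{TELH}_\bot^-$ KB.

### 5.1 Metric Temporal Queries

**Definition 6.** An *MTNCQ* is a formula built from NCQs, $\top$ and $\bot$ using $\neg,\wedge,\vee,\mathcal U_I,\mathcal S_I$, where $I$ is an interval of $\mathbb N$, possibly unbounded. It is *rooted* if all its NCQs are.

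Fix a temporal interpretation and a tuple for the answer variables. Each subformula then has a *truth set* in $\mathbb Z$. For an NCQ, this is the set of all $i$ such that it holds in $\mathcal I_i$. The Boolean connectives act as set operations, and

$$\begin{aligned}
M\,\mathcal U_I\,N&=\{i\mid i+k\in N\text{ and }[i,i+k-1]\subseteq M\text{ for some }k\in I\},\\
M\,\mathcal S_I\,N&=\{i\mid i-k\in N\text{ and }[i-k+1,i]\subseteq M\text{ for some }k\in I\}.
\end{aligned}$$

We call such a $k$ a *witness* for $i$.

### 5.2 Entailment on Cells

Let $\mathcal T^\circ$ be the atemporal TBox obtained from $\mathcal T$ by replacing each $\Diamond A\sqsubseteq B$ with $A\sqsubseteq B$.

**Lemma 7.** *An inclusion without diamonds is entailed by $\mathcal K$ iff it is entailed by $\mathcal T^\circ$.*

*Proof.* Since $M\subseteq\Diamond M$, a model of $\mathcal K$ satisfies $\mathcal T^\circ$ at each time point. Conversely, suppose that a model of $\mathcal T^\circ$ violates the inclusion. Repeating it at all time points gives a model of $\mathcal T$, because $\Diamond\emptyset=\emptyset$ and $\Diamond\mathbb Z=\mathbb Z$. Add a disjoint copy of it, on anonymous elements, to any model of $\mathcal K$. The result is a model of $\mathcal K$ that violates the inclusion. ∎

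The *cells* are the singletons $\{i\}$ with $i\in\mathrm{tem}(\mathcal A)$ and the gaps of $\mathrm{tem}(\mathcal A)$. With $m=|\mathrm{tem}(\mathcal A)|$, they partition $\mathbb Z$ into at most $2m+1$ intervals. Let $\mathcal N_i$ be the interpretation on $\mathsf{N_I}$ that consists of the assertions entailed by $\mathcal K$ at time $i$.

**Lemma 8.** *Each $\mathcal N_i$ is a base that depends only on the cell of $i$. All these bases can be computed in polynomial time.*

*Proof.* Write $\sqsubseteq^\circ$ for $\sqsubseteq_{\mathcal T^\circ}$, and consider only the concept and role names in $\mathcal K$, together with $\top$ and $\bot$. Put

$$R(r,a,b)=\{i\mid s(a,b,i)\in\mathcal A\text{ for some }s\sqsubseteq^\circ r\}.$$

Start with $X(\top,a)=\mathbb Z$, and with $X(A,a)=\{i\mid A(a,i)\in\mathcal A\}$ for $A\ne\top$. Apply the following rules until nothing changes.

- **(R1)** If $A\sqsubseteq^\circ B$, add $X(A,a)$ to $X(B,a)$.
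- **(R2)** If $A_1\sqcap\dots\sqcap A_n\sqsubseteq B$ is in $\mathcal T$, add $\bigcap_jX(A_j,a)$ to $X(B,a)$.
- **(R3)** If $\exists r.A\sqsubseteq B$ is in $\mathcal T$, add $R(r,a,b)\cap X(A,b)$ to $X(B,a)$.
- **(R4)** If $\Diamond A\sqsubseteq B$ is in $\mathcal T$, add $\Diamond X(A,a)$ to $X(B,a)$.

Names outside $\mathcal A$ have no role edges and all receive the same sets, so one spare name can represent them. Initially, all sets are unions of cells. The rules preserve this; for (R4), use (1) and the fact that a gap of a union of cells is a union of cells. Each step that changes anything adds a cell to one of polynomially many sets. The procedure therefore takes polynomial time.

It remains to show that the final sets $X$ and $R$ describe exactly the entailed assertions. Everything they contain is entailed, by Lemma 7 and the monotonicity of diamonds. In particular, $X(\bot,a)=\emptyset$ for all $a$.

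For the converse, we build a model of $\mathcal K$ that agrees with $X$ and $R$ on $\mathsf{N_I}$. Add one element $e_B$ for each concept name $B$ with $B\not\sqsubseteq^\circ\bot$. At all times, let $e_B$ belong to exactly those $A$ with $B\sqsubseteq^\circ A$. By (R1) and transitivity, every element $d$ satisfies the following at every time:

$$\text{if }d\text{ is in }A\text{ and }A\sqsubseteq^\circ B,\text{ then }d\text{ is in }B.\tag{2}$$

Whenever $d$ is in $A$ at time $i$ and $A\sqsubseteq\exists r.B$ is in $\mathcal T$, add an $s$-edge from $d$ to $e_B$ at time $i$ for every $s$ with $r\sqsubseteq^\circ s$. The element $e_B$ exists: otherwise $A\sqsubseteq^\circ\bot$, and (2) would put $d$ in $\bot$, which is empty.

The ABox, the role inclusions, and the inclusions $A\sqsubseteq\exists r.B$ hold by construction. We check the other three forms.

- An inclusion $A_1\sqcap\dots\sqcap A_n\sqsubseteq B$ holds at names by (R2), and at each $e_C$ by the definition of its concept names.
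- Let $\exists s.C\sqsubseteq D$ be in $\mathcal T$, and let $d$ have an $s$-successor in $C$. If the successor is a name, so is $d$, and (R3) applies. If it is $e_B$, then $d$ is in some $A$ with $A\sqsubseteq^\circ\exists r.B\sqsubseteq^\circ\exists s.C\sqsubseteq^\circ D$, and (2) applies.
- An inclusion $\Diamond A\sqsubseteq B$ holds at names by (R4). An element $e_C$ is in $A$ either never or always. In the first case it is never in $\Diamond A$. In the second it is always in $B$, since $A\sqsubseteq^\circ B$.

So this is a model of $\mathcal K$, and no assertion outside $X$ and $R$ is entailed. ∎

The construction of the model used consistency only to ensure that all sets $X(\bot,a)$ are empty. The same procedure therefore also tests consistency.

### 5.3 Minimal-World Semantics for MTNCQs

All forests are now formed with respect to $\mathcal T^\circ$.

**Definition 9.** The domain of the *minimal temporal canonical model* is the union of the domains of the forests $\mathcal F(\mathcal N_j)$, $j\in\mathbb Z$. At time $i$, each individual name has the concept names and outgoing edges that it has in $\mathcal F(\mathcal N_i)$. Each word of positive depth has, at all times, the concept names and outgoing edges given by Definition 1.

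Let $\mathbf a$ be a tuple of individual names of $\mathcal A$, and let $i\in\mathrm{tem}(\mathcal A)$. The pair $(\mathbf a,i)$ is a *minimal-world answer* to $\phi$ if $i$ is in the truth set of $\phi(\mathbf a)$ in this model.

This is again BFK's model, with words as elements. They create one child of $a$ for each restriction that is minimal at some time, and attach it at exactly the times when it is minimal. They use the inclusions entailed by $\mathcal K$, which are those of $\mathcal T^\circ$ by Lemma 7.

At time $i$, the model is the disjoint union of $\mathcal F(\mathcal N_i)$ and some detached trees without individual names. A match of a rooted NCQ $\psi$ cannot reach these trees. Hence

$$\text{the truth set of }\psi(\mathbf a)\text{ is }\{i\mid\mathcal F(\mathcal N_i)\models\psi(\mathbf a)\},\tag{3}$$

and by Lemma 8 this is a union of cells.

**Example 10.** In BFK's chemotherapy example, $\mathrm{Chemo}(p,i)$ is asserted for $i\in\{0,167,258\}$, and the TBox contains $\Diamond^c_{120}\mathrm{Chemo}\sqsubseteq\mathrm{Chemo}$. Rule (R4) fills the cell $[168,257]$, but not the longer cell $[1,166]$. The truth set of $\mathrm{Chemo}(p)$ is $\{0\}\cup[167,258]$. ∎

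## 6 An Interval Evaluation for MTNCQs

The truth set of a temporal subformula need not be a union of cells, but it still consists of few intervals. We represent a finite union $M$ of intervals by the list of its maximal intervals, and write $\#M$ for their number. The next bound has to be additive, since a constant factor at each operator would be exponential in the nesting depth.

**Lemma 11.** *Let $M,N\subseteq\mathbb Z$ be finite unions of intervals. Then $\#(\mathbb Z\setminus M)\le\#M+1$, and each of*

$$M\cup N,\qquad M\cap N,\qquad M\,\mathcal U_I\,N,\qquad M\,\mathcal S_I\,N$$

*has at most $\#M+\#N$ maximal intervals. These sets can be computed in polynomial time. Each of their finite endpoints differs from an endpoint of $M$ or $N$ by at most $1$, plus the largest finite bound of $I$ in the temporal cases.*

*Proof.* Complement and union are immediate. Next, consider two families of pairwise disjoint intervals, of sizes $p$ and $q$. At most $p+q$ pairs, with one interval from each family, intersect. To see this, charge each such pair to the member that starts later, breaking ties arbitrarily. Its partner is the unique interval of the other family that contains its left end (or that also starts at $-\infty$), so no interval is charged twice. This settles intersection.

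For until, first suppose that $0\notin I$. A number $k\in I$ is a witness for $i$ iff $i$ and $i+k-1$ lie in the same maximal interval $J$ of $M$, and $i+k$ lies in a maximal interval $L$ of $N$. Thus

$$M\,\mathcal U_I\,N=\bigcup_{J,L}\;J\cap\Big(\big((J+1)\cap L\big)-I\Big),\tag{4}$$

where $Y-I=\{y-k\mid y\in Y,\ k\in I\}$. Each term is an interval, and it is empty unless $J+1$ meets $L$. By the count above, at most $\#M+\#N$ terms are nonempty.

Now suppose that $0\in I$. Then $M\,\mathcal U_I\,N=N\cup(M\,\mathcal U_{I\setminus\{0\}}\,N)$, which we can compute using (4). If $i$ has witness $k$, then $i+j$ has witness $k-j\in I$ for $0\le j\le k$. So every maximal interval of the result meets $N$. As the result contains $N$, each of its maximal intervals contains a maximal interval of $N$. There are therefore at most $\#N$ of them.

Since is the mirror image of until. The claims about time and endpoints can be read off these formulas. ∎

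**Example 12.** Let $M=\{0\}\cup[167,258]$, as in Example 10. The query "in chemotherapy now and on each of the previous 90 days" is $\neg(\top\,\mathcal S_{[0,90]}\,\neg\mathrm{Chemo}(p))$. The complement of $M$ is $(-\infty,-1]\cup[1,166]\cup[259,\infty)$. The since operator turns it into $(-\infty,256]\cup[259,\infty)$, so the query has the truth set $[257,258]$. ∎

**Theorem 13.** *Over consistent $\mathcal{TELH}_\bot^-$ KBs in normal form, with numbers in binary, minimal-world answering of rooted MTNCQs is $\Theta_2^p$-complete in combined complexity and P-complete in data complexity.*

*Proof.* *Upper bounds.* Given $\mathcal K$, $\phi$ and $(\mathbf a,i)$, proceed as follows.

1. Compute the base $\mathcal N$ of each cell (Lemma 8).
2. For each of these bases and each NCQ $\psi$ in $\phi$, decide whether $\mathcal F(\mathcal N)\models\psi(\mathbf a)$. By (3), this gives the truth sets of the NCQs.
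3. Compute the truth sets of the other subformulas bottom-up (Lemma 11), and check whether that of $\phi(\mathbf a)$ contains $i$.

A union of cells has at most $m+1$ maximal intervals. By Lemma 11 and induction, the truth set of a subformula with $s$ nodes has at most $(m+1)s$ maximal intervals, and its endpoints have polynomially many bits. So Steps 1 and 3 take polynomial time, even in combined complexity.

By Lemma 4, Step 2 consists of polynomially many NP questions, none of which depends on the answer to another. This gives membership in $\Theta_2^p$. If $\mathcal T$ and $\phi$ are fixed, Lemma 4 answers these questions in polynomial time.

*Lower bounds.* Stamp all assertions in the two KBs from the proof of Theorem 5 with time $0$. The assertions entailed at time $0$ are the same as before, since a temporal model gives an atemporal one at time $0$, and an atemporal model can be repeated at all times. The circuit reduction thus shows P-hardness in data complexity.

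For $\Theta_2^p$-hardness, consider a machine that asks $n$ parallel NP queries on input $w$ and runs in polynomial time whatever the answers are. For $0\le k\le n$, consider two statements:

- $P_k$: more than $k$ of the queries are positive.
- $Q_k$: there is a set $S$ of $k$ positive queries such that the machine accepts if exactly the queries in $S$ are answered "yes".

Both are NP properties of $(w,k)$. If $P_k$ fails, a set $S$ as in $Q_k$ must be the set of all positive queries. Hence the machine accepts $w$ iff $Q_k\wedge\neg P_k$ holds for some $k$.

Compute nonempty graphs $G_k$ and $H_k$ that are 3-colourable iff $Q_k$ and $P_k$ hold, respectively. Then $w$ is accepted iff $(a,0)$ is an answer to the rooted MTNCQ

$$\bigvee_{k=0}^n\big(\psi_{G_k}(x)\wedge\neg\psi_{H_k}(x)\big)$$

over the stamped ABox $\mathcal A_3$ and the empty TBox. ∎

**Corollary 14.** *The problem of Theorem 13 is in ExpSpace, but it is not ExpSpace-hard under polynomial-time reductions.*

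*Proof.* It lies in $\Theta_2^p\subseteq\mathrm{PSpace}$. The class PSpace is closed under polynomial-time reductions, and it is strictly contained in ExpSpace by the space hierarchy theorem. ∎

**Remark 15.** The failure of ExpSpace-hardness is not caused by writing queries as trees. BFK define $\Diamond_I$, $\Box_I$ and the convex diamonds in queries as abbreviations that copy their argument. We may admit them as primitives without changing Theorem 13. Indeed, $\Diamond_I$ maps $M$ to $M-I$ and the convex diamonds fill gaps, so neither increases $\#M$, and $\Box_I$ is $\neg\Diamond_I\neg$.

Even if arbitrary subformulas may be shared, the problem stays in PSpace. The endpoint bound of Lemma 11 gives a number $b$ with polynomially many bits such that all truth sets are constant on $(-\infty,-b]$ and on $[b,\infty)$. Time points can then be truncated to $[-b,b]$, and a least witness for $\mathcal U_I$ or $\mathcal S_I$ is at most $\max(\min I,2b)$. Recursive evaluation needs only a constant number of such counters per nesting level.

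## 7 Related Work

Minimal-world semantics originates with Borgwardt and Forkel (2019), and its temporal version with Borgwardt et al. (2019). BFK combine and extend these papers, and Forkel (2020) gives a longer account. Two ideas used above come from this work. One is that entailed assertions do not change between neighbouring time stamps. The other is that, at a fixed time, the rooted part of the temporal model is an atemporal minimal canonical model. Section 5 proves both directly. For negation over core models of general existential rules, see Ellmauthaler et al. (2022).

Our tools on the ontology side are classical. Shortening a match in an infinite chase goes back to Johnson and Klug (1984). The rules and the model in Lemma 8 adapt the completion method of Baader et al. (2005) and the compact canonical models of Lutz et al. (2009). The lower bounds in Theorem 5 are known (Rosati 2007; Calvanese et al. 2013), and we included the reductions for completeness. The counting argument in Theorem 13 is the standard census technique for parallel NP queries (Hemachandra 1989; see also Buss and Hay 1991).

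Evaluating a temporal formula on one timeline is known as *path checking*. Maler and Nickovic (2004) compute truth sets bottom-up as lists of intervals, and (4) is a discrete form of their treatment of until. Markey and Raskin (2006) show that metric temporal logic can be checked along a single timed path in polynomial time. Lemma 11 is a version of these ideas for $\mathbb Z$ with past operators. Feng et al. (2017) study path checking over data words.

In contrast, the ExpSpace results that BFK cite for their lower bound (Alur and Henzinger 1994; Furia and Spoletini 2008) concern satisfiability. We know of no earlier correction of that lower bound.

## 8 Conclusion

Over consistent KBs in normal form, a rooted MTNCQ can be answered by saturating the data on cells, looking for short matches in each cell, and combining lists of intervals. This proves the upper bounds and the data complexity stated by BFK, and it shows that the combined complexity is $\Theta_2^p$ rather than ExpSpace. The only step that may need more than polynomial time is the matching of atemporal queries.

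The argument relies on roles not being temporal. This is what makes the tree below an anonymous object independent of time. Extending the method to temporal roles would first require a suitable notion of minimal model.
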